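# On the Sets of Matrices That Are Bouligand Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract**
We ask which sets of matrices occur as the Bouligand Jacobian of a Lipschitz mapping at a point. For mappings of the plane into itself we give a complete answer: a nonempty compact set occurs if and only if its polyconvex hull is connected. Necessity is derived from a theorem of Kirchheim and Székelyhidi. Sufficiency rests on a construction that controls the derivative at every point where it exists. For finite sets of rational $2\times2$ matrices the criterion can be tested by an algorithm. In contrast, for any fixed $m\ge191$ and $n\ge2$, no algorithm decides whether a finite set of integer $m\times n$ matrices is a Bouligand Jacobian. The planar criterion also answers two questions of Nghia, Pham and Tran. In particular, the limiting coderivative of a maximally monotone operator can be positive definite without having a positive modulus.

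**Keywords** Bouligand Jacobian · Lipschitz mappings · Polyconvex hull · Limiting coderivative · Positive definiteness · Undecidability

**Mathematics Subject Classification (2020)** Primary 49J52 · Secondary 49J53, 49J45, 03D35

## 1 Introduction

The Bouligand Jacobian of a Lipschitz mapping collects the limits of its Jacobian matrices at a point. It is a basic tool for nonsmooth equations and variational inequalities [9]. Its convex hull is the Clarke Jacobian, and the two sets bound the limiting coderivative from below and above [17]. Many pointwise conditions in variational analysis are therefore conditions on a compact set of matrices. To know whether such a condition is sharp, or whether two of them differ, one needs to know which sets can occur.

Nghia, Pham and Tran [16] met exactly this obstacle. After disproving a conjecture from [14] on local strong maximal monotonicity, they compared two kinds of positive definiteness of the limiting coderivative, with and without a modulus. For inverses of Lipschitz mappings they proved that the two agree when the Bouligand Jacobian is finite, has constant rank, or consists of symmetric matrices [16, Theorem 3.14]. They proposed a countable set of $2\times2$ matrices that might separate the two notions. They left open both whether this set is a Bouligand Jacobian and whether the notions agree in general.

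The realization theorems known to us assume connectedness. Bartl and Fabian [4] showed that every nonempty compact convex set of matrices is a Clarke Jacobian. Bartl, Fabian and Kolář [5] showed that every nonempty compact connected set is a Bouligand Jacobian. Yet the Bouligand Jacobians met in applications are often disconnected, and then the different gradients have to fit together. The calculus of variations studies this issue under the name of compatibility [3]. In the plane, building on [10, 19], Kirchheim and Székelyhidi [13] proved that the essential range of a Lipschitz gradient has a connected rank-one convex hull. In the other direction, convex integration [12, 15] produces mappings whose gradient lies near a given set almost everywhere. This does not determine the Bouligand Jacobian, which also records the derivatives on the exceptional null set.

We solve the realization problem in the plane and prove that it has no algorithmic solution in high dimensions. Theorem 3.7 states that a nonempty compact set of $2\times2$ matrices is a Bouligand Jacobian precisely when its polyconvex hull is connected. The main step replaces the hull by finite configurations, and their finiteness lets us destroy differentiability at every exceptional point. Theorem 4.5 states that for fixed $m\ge191$ and $n\ge2$ it is undecidable whether a finite set of integer $m\times n$ matrices is a Bouligand Jacobian. Its proof builds two finite sets of gradients that can accumulate at a common point only if a given Turing machine has an infinite computation.

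Section 2 fixes notation and quotes the results we need. Section 3 proves the planar criterion and answers both questions from [16] in the negative. Section 4 proves undecidability, and Section 5 lists what remains open.

## 2 Preliminaries

Let $P:\mathbb R^n\to\mathbb R^m$ be Lipschitz continuous around $\bar x$. Its *Bouligand Jacobian* at $\bar x$ is the nonempty compact set
$$\nabla_BP(\bar x):=\{A\in\mathbb R^{m\times n}\mid \exists\,x_k\to\bar x,\ P\text{ is differentiable at }x_k,\ \nabla P(x_k)\to A\}.$$
The distance from $\nabla P(x)$ to this set tends to zero as $x\to\bar x$. The limiting coderivative satisfies
$$\{A^Tz\mid A\in\nabla_BP(\bar x)\}\subset D^*P(\bar x)(z)\subset\{A^Tz\mid A\in\operatorname{co}\nabla_BP(\bar x)\};\tag{2.1}$$
see [17, Chapter 9]. For $T=P^{-1}$, the inclusion $z\in D^*T(P(\bar x)|\bar x)(w)$ means that $-w\in D^*P(\bar x)(-z)$.

**Definition 2.1 (Bouligand Jacobians and polyconvex hulls)** Let $K\subset\mathbb R^{m\times n}$ be nonempty and compact. We call $K$ a BOULIGAND JACOBIAN if $K=\nabla_BP(0)$ for some $P$ that is Lipschitz continuous around $0$. Let $M(A)$ be the vector of all minors of $A$, including its entries. The POLYCONVEX HULL of $K$ is the compact set
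$$K^{pc}:=\{A\mid M(A)\in\operatorname{co}M(K)\}\subset\operatorname{co}K.$$

**Lemma 2.2 (limits of gradients)** *Let $E\subset\mathbb R^{m\times n}$ be compact.*

(i) *If equi-Lipschitz mappings $u_k$ converge locally uniformly to $u$ and $\operatorname{dist}(\nabla u_k,E)\to0$ in $L^\infty_{\rm loc}$, then $\nabla u\in E^{pc}$ a.e.*

(ii) *If a Lipschitz mapping $P$ is differentiable at $x$ and $\nabla P\in E$ a.e. near $x$, then $\nabla P(x)\in E^{pc}$.*

*Proof* Minors of gradients are weak\* continuous along such sequences [8, Chapter 8], and closed convex constraints pass to weak\* limits. This gives (i). For (ii), apply (i) to $u_k=k\,(P(x+\cdot/k)-P(x))$. □

The *rank-one convex hull* $E^{rc}$ consists of the matrices $A$ such that $f(A)\le\max_Ef$ for every real function $f$ that is convex along rank-one lines. Minors are affine along these lines, so $E\subset E^{rc}\subset E^{pc}$.

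**Theorem 2.3 (range of a planar gradient, [13])** *Let $P$ be a Lipschitz mapping from an open disc in $\mathbb R^2$ into $\mathbb R^2$. Let $E$ be the smallest closed set containing $\nabla P(x)$ for a.e. $x$. Then $E^{rc}$ is connected.*

A continuous mapping on $\mathbb R^2$ is called *piecewise affine* if it is affine on each of finitely many two-dimensional polyhedra covering the plane. Its gradients on these pieces are its *slopes*. A *rank-one segment* is a segment $[A,B]$ with $\operatorname{rank}(A-B)=1$.

## 3 Planar Bouligand Jacobians and Positive Definiteness

All matrices in this section are $2\times2$. For compactly supported measures $\alpha,\beta$ on $\mathbb R^{2\times2}$, put
$$q(\alpha,\beta):=\iint\det(X-Y)\,d\alpha(X)\,d\beta(Y),\qquad q(\alpha):=q(\alpha,\alpha).$$
The determinant is a quadratic form. Hence a probability measure $\lambda$ with barycenter $\bar\lambda$ satisfies
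$$\int\det(X-Y)\,d\lambda(Y)=\det(X-\bar\lambda)+\tfrac12q(\lambda)\quad\text{for all }X.\tag{3.1}$$
Let $Z(K)$ be the weak\* compact set of probability measures $\lambda$ on $K$ with $q(\lambda)=0$. It contains every Dirac measure $\delta_X$ with $X\in K$.

**Lemma 3.1 (connectedness of the hull)** *For a nonempty compact set $K$, the following are equivalent:*

(i) *$Z(K)$ is connected.*

(ii) *$K^{pc}$ is connected.*

(iii) *$K$ is contained in a connected subset of $K^{pc}$.*

*Proof* By (3.1) with $X=0$, the equation $q(\lambda)=0$ means $\int\det\,d\lambda=\det\bar\lambda$. Thus $\lambda\mapsto\bar\lambda$ maps the compact set $Z(K)$ continuously onto $K^{pc}$, with convex fibers. This proves [(i)⇔(ii)], and [(ii)⇒(iii)] is trivial.

For [(iii)⇒(ii)], we show that every component of $K^{pc}$ meets $K$. By Carathéodory's theorem, it suffices to find a Dirac measure in the component of any finitely supported $\lambda\in Z(K)$. If $\lambda$ has two atoms, all probability measures on these atoms lie in $Z(K)$.

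If $\lambda$ has at least three atoms, choose two of them, $X_1$ and $X_2$. The function $q(\lambda+s\delta_{X_1}+t\delta_{X_2})$ has the form $as+bt+cst$, so its zero set contains an unbounded path starting at $(0,0)$. Follow this path, normalizing the measures, until one weight vanishes. If this never happens, the normalized measures accumulate at a measure on $\{X_1,X_2\}$. In both cases the component of $\lambda$ contains a measure with fewer atoms, and induction applies. □

The next definition is Székelyhidi's algebraic description of $T_N$ configurations [19], with degenerate cases allowed.

**Definition 3.2 (cycles)** Matrices $X_1,\dots,X_N$, with $d_{ij}:=\det(X_i-X_j)$, form a CYCLE if there are positive numbers $\lambda_1,\dots,\lambda_N,\mu$ such that
$$\mu\sum_{j<i}d_{ij}\lambda_j+\sum_{j>i}d_{ij}\lambda_j=0,\qquad i=1,\dots,N.\tag{3.2}$$

The idea of finding cycles from the signs of the $d_{ij}$ also comes from [19], as does part (i) below. Part (ii) is a variant of the separation results in [13, 19]. Allowing cycles of any length gives it a short proof by duality.

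**Lemma 3.3 (existence of cycles)**

(i) *Four matrices with $d_{12},d_{24},d_{34}>0$ and $d_{13},d_{14},d_{23}<0$ form a cycle.*

(ii) *Let $K=K'\cup K''$, where $K',K''$ are nonempty and compact and $\det(X-Y)$ has one strict sign on $K'\times K''$. If $K^{pc}$ is connected, then some cycle in $K$ meets both $K'$ and $K''$.*

*Proof* (i) Put $\lambda_3=1$ and $\lambda_4=s\ge0$. The first equation in (3.2) determines $\lambda_2>0$. The fourth, with the factor $\mu$ removed, determines $\lambda_1>0$. The third then determines $\mu\ge0$, which is positive for $s>0$. The left side of the second equation is $\mu d_{12}\lambda_1+d_{23}+d_{24}s$. It is continuous in $s$, negative at $0$ and positive for large $s$, so it vanishes at some $s>0$.

(ii) Replacing $\det$ by $-\det$ changes neither $Z(K)$ nor (3.2). We may thus assume that $\det(X-Y)\ge c>0$ on $K'\times K''$. Let $C$ bound $|\det(X-Y)|$ on $K\times K$. Write each measure on $K$ as $\lambda=\alpha+\beta$, where $\alpha,\beta$ are its restrictions to $K',K''$, with masses $|\alpha|,|\beta|$.

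*Step 1.* On $Z(K)$ consider
$$D(\lambda):=q(\alpha)-q(\beta)=-2q(\alpha,\beta)-2q(\beta)\le-2|\beta|\,(c|\alpha|-C|\beta|).$$
So $D<0$ when $|\beta|$ is small and positive. Symmetrically, $D>0$ when $|\alpha|$ is small and positive. Also $D=0$ when $\alpha=0$ or $\beta=0$. Hence $\{\beta=0\}\cup\{D<0\}$ and $\{\alpha=0\}\cup\{D>0\}$ are disjoint, nonempty and open in $Z(K)$. By Lemma 3.1 they do not cover $Z(K)$. We obtain nonzero $\alpha,\beta$ with
$$q(\alpha)=q(\beta)=-q(\alpha,\beta)<0.$$
These quantities depend only on the integrals of $1$, $X$ and $\det X$. We may therefore take $\alpha$ and $\beta$ finitely supported. List their atoms as $X_1,\dots,X_N$, with those in $K'$ first.

*Step 2.* Maximize $q(\alpha)q(\beta)/q(\alpha,\beta)^2$ over pairs of probability measures on these two finite sets with $q(\alpha),q(\beta)\le0$. The maximum is at least $1$, so the last two constraints are inactive at a maximizer. The ratio is invariant under rescaling either measure. Rescale a maximizer so that $q(\alpha)=q(\beta)=-1$; then $b:=q(\alpha,\beta)\in(0,1]$.

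Stationarity in the weight of an atom $X_i$ of $\alpha$ gives $q(\delta_{X_i},\alpha)=-q(\delta_{X_i},\beta)/b$. Consequently
$$q(\delta_{X_i},\alpha+\beta)=(1-1/b)\,q(\delta_{X_i},\beta)\le0.$$
By symmetry, $q(\delta_{X_i},\alpha+\beta)\le0$ also at the atoms of $\beta$.

*Step 3.* Denote the left side of (3.2) by $(L_\mu\lambda)_i$. By Step 2 there is an index set $S$, meeting both groups, for which the system
$$\mu\ge1,\qquad\lambda\text{ is a probability vector on }S,\qquad(L_\mu\lambda)_i\le0\ \ (i\in S)\tag{3.3}$$
is solvable. Choose such an $S$ minimal under inclusion. Every solution charges both groups, since otherwise a row from the other group would be positive. By minimality, every solution has support exactly $S$.

The first row of $S$ gives $c|\beta|\le C|\alpha|$. The first row from the second group gives $\mu c|\alpha|\le C|\beta|$. Thus $\mu\le C^2/c^2$, and (3.3) has a solution $(\mu,\lambda)$ with largest $\mu$.

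For this $\mu$, no probability vector on $S$ makes all rows strictly negative. The minimax theorem yields a probability vector $y$ on $S$ with $(L_\mu^Ty)_j\ge0$ for all $j\in S$. Since $\langle y,L_\mu\lambda\rangle\le0$ and $\lambda$ has full support, $(L_\mu^Ty)_j=0$ for all $j\in S$. This forces $y$ to charge both groups. After division by $\mu$, these equations on the support of $y$ are (3.2) with weights $y_j$ and parameter $1/\mu$. □

Let $O$ be a bounded open set of matrices. Call a finite set $\mathcal F$ *$O$-closed* if each element of $\mathcal F\setminus O$ lies in the relative interior of a rank-one segment with endpoints in $\mathcal F$. Let $\widehat O$ be the union of all finite $O$-closed sets.

Singletons in $O$ are $O$-closed, and so are finite unions and small translates of $O$-closed sets. It follows that $\widehat O$ is open, contains $O$, and contains every rank-one segment whose endpoints it contains.

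**Lemma 3.4 (finite configurations suffice)** *If $K\subset O$ is nonempty and compact and $K^{pc}$ is connected, then $K$ lies in one component of $\widehat O$.*

*Proof* We first show that every cycle $X_1,\dots,X_N$ in $\widehat O$ lies in one component. Reversing the order if necessary, assume $\mu\ge1$. Put
$$\lambda^{(i)}:=\mu\sum_{j<i}\lambda_j\delta_{X_j}+\sum_{j\ge i}\lambda_j\delta_{X_j},\qquad i=1,\dots,N+1,$$
and let $Y_i$ be the barycenter of its normalization. Equation (3.2) says that $q(\delta_{X_i},\lambda^{(i)})=0$, whence $q(\lambda^{(i+1)})=q(\lambda^{(i)})$. Multiplying (3.2) by $\lambda_i$ and summing gives $q(\lambda^{(1)})=0$. Now (3.1) yields $\det(X_i-Y_i)=0$ for all $i$.

If $\mu>1$, we have
$$Y_{i+1}=(1-t_i)Y_i+t_iX_i,\quad 0<t_i<1,\quad\operatorname{rank}(X_i-Y_i)\le1,\quad Y_{N+1}=Y_1.\tag{3.4}$$
Adding all $Y_i$ to an $O$-closed set containing all $X_i$ gives another $O$-closed set. So the segments $[Y_i,X_i]$ lie in $\widehat O$, and their union is connected.

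If $\mu=1$, all $Y_i$ equal one matrix $Y$, and $C_i:=X_i-Y$ satisfy $\sum\lambda_iC_i=0$. We use a standard perturbation; cf. [12]. For small $t>0$, the matrices $Y_i':=Y+t\sum_{j<i}\lambda_jC_j$ and $X_i':=Y_i'+C_i$ satisfy (3.4), and $X_i'$ lies in the same component as $X_i$. The claim follows.

Let $O_1,\dots,O_p$ be the components of $\widehat O$ that meet $K$, and suppose $p\ge2$. For $i\ne j$, the function $\det(X-Y)$ does not vanish on $O_i\times O_j$, so its sign is constant there. Join $i$ and $j$ by an edge when the sign is positive.

By the claim and Lemma 3.3(i), this graph has no induced path on four vertices. A finite graph with this property and at least two vertices is disconnected or has a disconnected complement [18]. We can therefore group the compact sets $K\cap O_i$ into two sets $K',K''$ as in Lemma 3.3(ii). The resulting cycle contradicts the claim. □

We turn to the construction of mappings. Its building block is a familiar one in convex integration.

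**Lemma 3.5 (a triangular perturbation)** *Let $F$ lie in the relative interior of a rank-one segment $[A,B]$, and let $\delta>0$. There are a triangle $\Delta$ and a piecewise affine mapping $\varphi$, zero outside $\Delta$ and with three pieces in $\Delta$, such that $F+\nabla\varphi$ equals $B$ on one of them and is within $\delta$ of $A$ on the other two.*

*Proof* Write $B-F=a\nu^T$ and $A-F=-ca\nu^T$ with $c>0$. For a small nonzero $\tau\perp\nu$, take
$$\varphi(x):=a\max\big\{0,\ 1+\min\{\langle\nu,x\rangle,\langle-c\nu+\tau,x\rangle,\langle-c\nu-\tau,x\rangle\}\big\}.\qquad\square$$

For any real $s\neq0$, the *copy* $s\varphi((x-x_0)/s)$ has the same slopes and is supported in $x_0+s\Delta$. Every bounded open set has a locally finite tiling by such triangles, with diameters below any prescribed positive continuous function. To obtain one, repeatedly subdivide the triangular lattice generated by $\Delta$ at the midpoints and keep the maximal admissible triangles.

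**Lemma 3.6 (control at every point of differentiability)** *Let $u_0:\mathbb R^2\to\mathbb R^2$ be piecewise affine with slopes in $\widehat O$. Suppose that the open set $\Omega_0$, where $u_0$ is locally affine with slope outside $O$, is bounded. Then there is a Lipschitz mapping $u$, equal to $u_0$ outside $\Omega_0$, such that $\nabla u(z)\in O$ at every point $z$ where $u$ is differentiable.*

*Proof* Take a finite $O$-closed set $\mathcal F$ containing all slopes of $u_0$. Choose $\delta>0$ so that distinct elements of $\mathcal F$ are more than $3\delta$ apart and the closed $\delta$-balls about the elements of $\mathcal F\cap O$ lie in $O$.

We construct mappings $u_k$ and decreasing open sets $\Omega_k$. On $\Omega_k$, the mapping $u_k$ will be locally affine, with slopes outside $O$ and within $\delta(1-2^{-k})$ of $\mathcal F$.

On a component of $\Omega_k$, write the slope as $F+E$ with $F\in\mathcal F$ and $\|E\|\le\delta(1-2^{-k})$. Then $F\notin O$, so $F$ lies inside a rank-one segment $[A,B]$ with $A,B\in\mathcal F$. Apply Lemma 3.5 to $F+E$, $A+E$, $B+E$ with tolerance $2^{-k-1}\delta$. Tile the component and add the corresponding copies to $u_k$. Doing so on every component defines $u_{k+1}$. We take the tiles of diameter at most $2^{-k}$ and so small that
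$$\|u_{k+1}(x)-u_k(x)\|\le2^{-k}\operatorname{dist}(x,\Omega_k^c)^2.$$
Let $\Omega_{k+1}$ be the set of points of $\Omega_k$ near which $u_{k+1}$ is affine with slope outside $O$.

The mappings $u_k$ are equi-Lipschitz. They converge to a mapping $u$ with
$$\|u(x)-u_k(x)\|\le2^{1-k}\operatorname{dist}(x,\Omega_k^c)^2.\tag{3.5}$$
Let $u$ be differentiable at $z$.

*Case 1. There is a first $k$ with $z\notin\Omega_k$.* By (3.5), $u_k$ is differentiable at $z$ with derivative $\nabla u(z)$. It has finitely many pieces near $z$, because $k=0$ or $z\in\Omega_{k-1}$. Hence it is affine near $z$. Since $z\notin\Omega_k$, its slope belongs to $O$.

*Case 2. The point $z$ belongs to every $\Omega_k$.* Put $\rho_k:=\operatorname{dist}(z,\Omega_k^c)>0$. Each tile contains a point where the new mapping is not differentiable, so $\rho_k\to0$. On the disc of radius $\rho_k$ about $z$, the mapping $u_k$ is affine with some slope $F_k$, and $\|u-u_k\|\le8\rho_k^2$ there. Therefore $F_k\to\nabla u(z)$. But $F_k$ and $F_{k+1}$ are within $\delta$ of different elements of $\mathcal F$, so $\|F_{k+1}-F_k\|>\delta$. This case cannot occur. □

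**Theorem 3.7 (characterization of planar Bouligand Jacobians)** *For a nonempty compact set $K\subset\mathbb R^{2\times2}$, the following are equivalent:*

(i) *$K$ is a Bouligand Jacobian.*

(ii) *$K^{pc}$ is connected.*

(iii) *The probability measures $\lambda$ on $K$ with $\iint\det(X-Y)\,d\lambda(X)\,d\lambda(Y)=0$ form a weak\* connected set.*

*Proof* Lemma 3.1 gives [(ii)⇔(iii)].

For [(i)⇒(ii)], let $K=\nabla_BP(0)$. Let $E_\rho$ be the essential range of $\nabla P$ on the open disc of small radius $\rho$ about $0$. Let $K_\rho$ be the closure of the set of all derivatives of $P$ on that disc. Theorem 2.3 and Lemma 3.1 show that $E_\rho^{pc}$ is connected. Lemma 2.2(ii) gives $E_\rho\subset K_\rho\subset E_\rho^{pc}$, so $K_\rho^{pc}=E_\rho^{pc}$.

We have $K=\bigcap_\rho K_\rho$, and convex hulls commute with decreasing intersections of compact sets. Thus $K^{pc}=\bigcap_\rho K_\rho^{pc}$. This is a decreasing intersection of compact connected sets, so it is connected.

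For [(ii)⇒(i)], fix $A_0\in K$ and a bounded open set $O\supset K$. Consider the piecewise affine mappings that equal $A_0x$ outside a bounded set and have all slopes in $\widehat O$. Call a matrix *reachable* if it is a slope of one of them.

Suppose $F$ is reachable, $B\in\widehat O$ and $\operatorname{rank}(B-F)=1$. Apply Lemma 3.5 with $A=F-c(B-F)$ and small $c,\delta>0$, and insert one small copy into a piece of slope $F$. This shows that $B$ is reachable. By changing one entry at a time inside small boxes, we see that the reachable set is open and closed in $\widehat O$. It contains $A_0$, so it contains $K$ by Lemma 3.4.

Choose a sequence $B_k\in K$ having every element of $K$ as a cluster point. Use the preceding argument and Lemma 3.6 with $O$ the open $1/k$-neighborhood of $K$. We obtain a compactly supported Lipschitz mapping $\psi_k$ such that $A_0+\nabla\psi_k=B_k$ on a nonempty open set and
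$$\operatorname{dist}(A_0+\nabla\psi_k(x),K)<1/k\quad\text{wherever }\nabla\psi_k(x)\text{ exists}.$$
After rescaling and translating, the supports lie in disjoint closed discs in $\{x_1>0\}$ that converge to the origin. Then $P(x):=A_0x+\sum_k\psi_k(x)$ is Lipschitz on $\mathbb R^2$. It equals $A_0x$ on a half-plane, so its derivative at $0$, if it exists, is $A_0$. Hence $\nabla_BP(0)=K$. □

**Corollary 3.8 (a test for finite sets)** *A set $\{A_1,\dots,A_N\}\subset\mathbb R^{2\times2}$ is a Bouligand Jacobian if and only if*
$$\Big\{\lambda\in\mathbb R^N_+\ \Big|\ \sum_i\lambda_i=1,\ \ \sum_{i<j}\lambda_i\lambda_j\det(A_i-A_j)=0\Big\}$$
*is connected. For rational matrices this can be decided by an algorithm.*

*Proof* The condition is Theorem 3.7(iii). Connectedness of a semialgebraic set with rational data is decidable [6]. □

The questions from [16] concern monotonicity, so we record that it creates no further obstruction.

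**Corollary 3.9 (Bouligand Jacobians of monotone mappings)** *A nonempty compact set $K\subset\mathbb R^{2\times2}$ equals $\nabla_BP(0)$ for a monotone Lipschitz mapping $P:\mathbb R^2\to\mathbb R^2$ if and only if $K^{pc}$ is connected and $\langle z,Az\rangle\ge0$ for all $A\in K$ and $z\in\mathbb R^2$.*

*Proof* Necessity is clear from Theorem 3.7. For sufficiency, let $P_0$ be the mapping constructed there. Choose a bounded, continuous, nondecreasing function $\eta$ with $\eta(0)=0$ and $\operatorname{dist}(\nabla P_0(x),K)\le\eta(\|x\|)$. Put
$$g(x):=\frac{x}{\|x\|}\int_0^{2\|x\|}\eta(t)\,dt,\qquad g(0):=0.$$
For $x\neq0$, the matrix $\nabla g(x)$ is symmetric with eigenvalues between $\eta(\|x\|)$ and $2\eta(2\|x\|)$. So $g$ is Lipschitz and $C^1$, with $\nabla g(0)=0$. The mapping $P:=P_0+g$ has $\nabla_BP(0)=K$. It satisfies $\langle z,\nabla P(x)z\rangle\ge0$ for a.e. $x$ and all $z$, so it is monotone. □

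The two kinds of positive definiteness compared in [16, (3.4) and (3.9)] are
$$\langle z,w\rangle>0\quad\text{for all }z\in D^*T(\bar x|\bar v)(w),\ w\ne0,\tag{3.6}$$
and, for some $\kappa>0$,
$$\langle z,w\rangle\ge\kappa\|w\|^2\quad\text{for all }z\in D^*T(\bar x|\bar v)(w).\tag{3.7}$$

**Example 3.10 (answers to the questions in [16])** Let
$$A(t):=\begin{pmatrix}1&t\\-t&t^4\end{pmatrix},\qquad\text{so that}\quad\det(A(s)-A(t))=(s-t)^2.$$
For a nonempty compact set $I\subset\mathbb R$, the set $Z(A(I))$ contains only Dirac measures. By Theorem 3.7, $A(I)$ is a Bouligand Jacobian exactly when $I$ is connected. The set proposed after [16, Theorem 3.14] corresponds to $I=\{0,1,\frac12,\frac13,\dots\}$. The mapping sought there therefore does not exist.

Now take $I=[0,1]$. (The set $A(I)$ is connected, so [5] also realizes it.) Corollary 3.9 gives a monotone Lipschitz mapping $P$ with $P(0)=0$ and $\nabla_BP(0)=A(I)$. Then $T:=P^{-1}$ is maximally monotone.

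Let $z\in D^*T(0|0)(w)$. By (2.1) and Jensen's inequality,
$$w=(z_1-\tau z_2,\ \tau z_1+\sigma z_2)\quad\text{for some }\tau,\sigma\text{ with }\sigma\ge\tau^4.$$
Thus $\langle z,w\rangle=z_1^2+\sigma z_2^2\ge0$. Equality forces $z_1=0$ and either $z_2=0$ or $\sigma=\tau=0$, and hence $w=0$. So (3.6) holds.

On the other hand, (2.1) allows $z=(0,1)$ and $w=(-t,t^4)$ for every $t\in(0,1]$. For these vectors $\langle z,w\rangle\le t^2\|w\|^2$. So (3.7) fails for every $\kappa>0$.

## 4 Undecidability in Higher Dimensions

We show that Corollary 3.8 has no algorithmic counterpart for large matrices. We use Hooper's theorem [11]: no algorithm decides whether a Turing machine has an *immortal* configuration, that is, a state and an arbitrary infinite tape content from which it never halts.

For polytopes $\Pi_1,\Pi_2\subset\mathbb R^4_+\times\mathbb R^4_+$, an *orbit* is an infinite sequence $(\xi_k)_{k\ge0}$ with $(\xi_k,\xi_{k+1})\in\Pi_1\cup\Pi_2$ for all $k$.

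**Lemma 4.1 (orbits of two polytopes)** *No algorithm decides whether two nonempty polytopes in $\mathbb R^4_+\times\mathbb R^4_+$, given by rational vertices, have an orbit.*

*Proof* We start with the usual affine coding of a machine; cf. [7]. Number the states by positive integers and the symbols by $0,2,\dots,\beta-2$, where $\beta$ is even. Put $\tau_c(t):=(c+t)/\beta$. The intervals $\tau_c([0,1])$ are disjoint.

Assign to each $t\in[0,1]$ an infinite word by the rule $w(\tau_c(t))=c\,w(t)$, with $w(t)=00\dots$ outside these intervals. For $s,t\in[0,1]$, let $(2h+s,t)$ represent the configuration with state $h$, with $w(t)$ written rightwards from the scanned cell, and with $w(s)$ written leftwards from its left neighbor.

Take an instruction that, in state $h$ reading $c$, writes $c'$ and enters state $h'$. For each symbol $g$, form the set of pairs $\big((2h+\tau_g(s),\tau_c(t)),\eta'\big)$ with $s,t\in[0,1]$, where
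$$\eta'=(2h'+\tau_{c'}\tau_g(s),\,t)\ \text{ for a right move},\qquad\eta'=(2h'+s,\,\tau_g\tau_{c'}(t))\ \text{ for a left move}.$$
This gives rational polytopes $\Gamma_1,\dots,\Gamma_N\subset[0,L]^2\times[0,L]^2$, where we may assume $N\ge1$ and take an integer $L\ge N^2$. Each of their pairs represents a configuration and its successor. Conversely, base-$\beta$ expansions turn any computation into a chain of such pairs. So an infinite chain exists exactly when the machine has an immortal configuration.

Now define
$$\Pi_1:=\operatorname{co}\{((0,0,\eta),(i,i^2,\eta'))\mid1\le i\le N,\ (\eta,\eta')\in\Gamma_i\},$$
$$\Pi_2:=\{((a,b,\eta),(a-1,b-2a+1,\eta))\mid1\le a\le N,\ 2a-1\le b\le N^2,\ \eta\in[0,L]^2\}.$$
A step in $\Gamma_i$ is reproduced by one step in $\Pi_1$ followed by $i$ steps in $\Pi_2$.

Conversely, an orbit makes at most $N$ consecutive steps in $\Pi_2$. These steps preserve $\eta$ and $b-a^2$ and lower $a$ by one. Hence each step in $\Pi_1$ ends with $(a,b)=(i,i^2)$ for an integer $i\in[1,N]$. The affine function $b-2ia+i^2$ equals $(j-i)^2$ at $(j,j^2)$. So this step is a convex combination of points coming from $\Gamma_i$ alone, and $(\eta,\eta')\in\Gamma_i$. An orbit thus gives an infinite chain. □

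We will store real numbers as signed areas, whose rates of change are linear combinations of minors. The next mapping makes this possible with finitely many gradients.

**Lemma 4.2 (a self-similar mapping)** *Triangulate $\{(s,t)\mid t>0\}$ with vertices $v_{l,i}:=2^l(i,1)$, $l,i\in\mathbb Z$, and triangles*
$$[v_{l+1,i},v_{l,2i-1},v_{l,2i}],\qquad[v_{l+1,i},v_{l,2i},v_{l,2i+1}],\qquad[v_{l+1,i},v_{l,2i+1},v_{l+1,i+1}].$$
*Let $b_{l,i}$ be the standard basis of $\mathbb R^9$, with both indices read modulo $3$. Let $U$ be affine on each triangle, with $U(v_{l,i})=2^lb_{l,i}$ and $U(s,0)=0$. Then $U$ is Lipschitz on $\{t\ge0\}$, and its slopes form a finite set $\mathcal G\subset\mathbb Q^{9\times2}$. Moreover, there is a skew bilinear form $\omega$ on $\mathbb R^9$ with $\omega(\partial_sU,\partial_tU)=1$ on every triangle.*

*Proof* The slope depends only on the type of the triangle and on $(l,i)$ modulo $3$. Together with $\|U(s,t)\|\le2t$, this proves the first assertions. Define
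$$\omega(b_{l,i},b_{l,i+1}):=-2,\qquad\omega(b_{l+1,i},b_{l,2i+\varepsilon}):=-\tfrac32\varepsilon\quad(\varepsilon=-1,0,1).$$
Each unordered pair of distinct basis vectors occurs exactly once, so this defines a skew form. Substitution shows that on each edge from $v=(s,t)$ to $v'=(s',t')$,
$$\omega(U(v),U(v'))=-(t+t')(s'-s).$$
Sum over the positively oriented boundary of a triangle $\Delta$. The left side gives $2|\Delta|\,\omega(\partial_sU,\partial_tU)$. The right side gives $-2\oint t\,ds=2|\Delta|$. □

For $X\in\mathbb R^{9\times2}$, let $J(X)$ be $\omega$ evaluated on the two columns of $X$. This is a linear combination of $2\times2$ minors.

We need one more mapping $H:\mathbb R^2\to\mathbb R^2$. For $i\in\mathbb Z$, let $c_i:=(\cos\frac{i\pi}2,\sin\frac{i\pi}2)$ and put
$$H(i,-1)=H(i,-8)=0,\qquad H(i,-2)=c_i,\qquad H(i,-4)=2c_i.$$
Cut each rectangle of this grid by its rising diagonal and interpolate affinely. Set $H(x,y)=0$ for $y\notin[-8,-1]$. The slopes of $H$, including $0$, form a finite rational set $\mathcal H$. For $-4<y<-2$, their determinants are $\frac12$ and $1$.

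**The matrices.** Fix $\Pi_1,\Pi_2\subset[0,L]^4\times[0,L]^4$ as in Lemma 4.1, with $L$ an integer. Consider the directed graph with nodes $0,1,2,3$ and arcs $01,02,13,23,30$. No two arcs join the same pair of nodes. Give the arcs the phases $p(e)=0,0,1,1,2$, respectively.

Put $\Pi_{01}:=\Pi_1$ and $\Pi_{02}:=\Pi_2$. For the other arcs put $\Pi_e:=\{(\xi,\xi)\mid\xi\in[0,L]^4\}$. An orbit exists if and only if there are an infinite walk $e_0,e_1,\dots$ and points $\xi_k$ with
$$(\xi_k,\xi_{k+1})\in\Pi_{e_k}\quad\text{for all }k\ge0.\tag{4.1}$$

We simulate such walks by motions with piecewise constant velocity, in the spirit of [1]. Split a vector $r\in\mathbb R^{20}$ into four blocks $r^\nu\in\mathbb R\times\mathbb R^4$, one for each node $\nu$. The first coordinate of a block is its *mass*. For a coordinate index $j$, write $j\in e$ if $j$ belongs to the block of an endpoint of $e$. For an arc $e$ from $\nu$ to $\nu'$, define the polytope
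$$V_e:=\{r\mid r^\nu=-2(1,\xi),\ r^{\nu'}=(1,\xi'),\ (\xi,\xi')\in\Pi_e,\ \text{the other blocks are }0\}.$$

We use $191\times2$ matrices made of five rows $a_e$ indexed by the arcs, twenty blocks $X_j\in\mathbb R^{9\times2}$, and three blocks $Y_0,Y_1,Y_2\in\mathbb R^{2\times2}$. Let $K_e$ consist of those for which there is a vertex $r$ of $V_e$ such that:

- $a_e=(0,1)$, and the other four rows $a_{e'}$ vanish;
- $X_j=0$ for $j\notin e$;
- for $j\in e$, either $X_j=G\operatorname{diag}(1,r_j)$ with $G\in\mathcal G$, or $X_j=0$ and $r_j=0$;
- $Y_0,Y_1,Y_2\in\mathcal H$ and $\det Y_{p(e)}\ge\frac12$.

In every case $J(X_j)=r_j$. The set $K_*:=\{0\}\cup\bigcup_eK_e$ is finite, rational and computable from $\Pi_1,\Pi_2$. For $m\ge191$ and $n\ge2$, we regard it as a subset of $\mathbb R^{m\times n}$ by adding zero rows and columns.

**Lemma 4.3 (from orbits to mappings)** *If an orbit exists, then some subset of $K_*$ containing $0$ and a nonzero matrix is a Bouligand Jacobian.*

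*Proof* It suffices to treat $m=191$ and $n=2$. Take a walk satisfying (4.1). After discarding initial terms, it starts at node $0$, so $p(e_k)\equiv k\pmod3$.

Put $y_k:=-2^{-k}$. Let $R(y_k)\in\mathbb R^{20}$ have the block $2^{-k}(1,\xi_k)$ at the initial node of $e_k$ and zeros elsewhere. Then $R(y_{k+1})-R(y_k)\in(y_{k+1}-y_k)V_{e_k}$. We can therefore interpolate on $[y_k,y_{k+1}]$ by finitely many affine pieces whose velocities are vertices of $V_{e_k}$. Each coordinate is monotone on this interval, so $R\ge0$. Put $R(y):=0$ for $y\ge0$.

Let $f_e$ be the Lipschitz function with $f_e(0)=0$ whose derivative is $1$ on the intervals $(y_k,y_{k+1})$ with $e_k=e$ and $0$ a.e. elsewhere. For $y>-1$, let $P(x,y)$ have the components
$$f_e(y),\qquad u_j(x,y):=U(x,R_j(y)),\qquad w_p(x,y):=\sum_{k\in p+3\mathbb Z}2^{-k-2}H(2^{k+2}x,2^{k+2}y).$$
The terms of each sum are supported in strips with disjoint interiors. The mapping $P$ is Lipschitz and vanishes for $y\ge0$. Its derivative there is $0$ whenever it exists.

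Suppose $P$ is differentiable at $(x,y)$ with $y_k\le y<y_{k+1}$, and put $e:=e_k$. Immediately above $y$, the function $R$ is affine, with velocity a vertex $r$ of $V_e$. We compute $\nabla P(x,y)$ from this side. The rows $a_e$, the blocks $Y_p$, and the blocks $X_j$ with $j\notin e$ have the required form by construction. For $j\in e$ there are three cases.

- If $R_j(y)>0$, then $U$ has finitely many pieces near $(x,R_j(y))$. So $X_j=G\operatorname{diag}(1,r_j)$ for some $G\in\mathcal G$.
- If $R_j(y)=0$ and $r_j=0$, then $X_j=0$.
- If $R_j(y)=0$ and $r_j>0$, then $\partial_xu_j(x,y)=0$. With $i=\lfloor2^{-l}x\rfloor$, differentiability would give $U(v_{l,i+1})-U(v_{l,i})=o(2^l)$ as $l\to-\infty$. This vector has norm $2^l\sqrt2$, so the case does not occur.

Thus $\nabla P(x,y)\in K_e$. Since $K_*$ is finite, $\nabla_BP(0)$ is a subset of the required kind. □

**Lemma 4.4 (from mappings to orbits)** *If some subset of $K_*$ containing $0$ and a nonzero matrix is a Bouligand Jacobian, then an orbit exists.*

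*Proof* Let the subset be $\nabla_BP(0)$.

*Step 1: a limit mapping.* Let $\ell(A)$ be the sum of the second entries of the five rows $a_e$. It equals $1$ on $K_*\setminus\{0\}$. By Lemma 2.2(ii), both $E:=\{\ell(\nabla P)>\frac12\}$ and its complement have positive measure in every ball about $0$.

Move a small ball from a density point of $E$ to a density point of its complement. By continuity, we find balls with centers $z_k\to0$ and radii $\rho_k\to0$, exactly half of whose volume lies in $E$. A subsequence of $(P(z_k+\rho_k\,\cdot)-P(z_k))/\rho_k$ converges locally uniformly to a Lipschitz mapping $u$ on $\mathbb R^n$. The mean of $\ell(\nabla u)$ over the unit ball is $\frac12$, and $\nabla u\in K_*^{pc}$ a.e. by Lemma 2.2(i).

In particular, $u$ depends only on the first two variables $(x,y)$. Denote its components by $f_e,u_j,w_p$. Each $f_e$ depends only on $y$. Put $\chi_e:=f_e'$ and $\chi_0:=1-\sum_e\chi_e$.

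When $M(\nabla u)$ is written as a convex combination of $M(K_*)$, the numbers $\chi_e$ and $\chi_0$ are the total weights of $K_e$ and of $0$. The product of the second entry of $a_e$ with any entry in the first column is, up to sign, a minor. The definition of $K_*$ therefore gives, a.e.,
$$(J(\nabla u_j))_{j=1}^{20}\in\sum_e\chi_eV_e,\qquad\chi_0\,\partial_xu=0,\qquad\chi_e\,\partial_xu_j=0\ \ (j\notin e),\tag{4.2}$$
$$\chi_e=1\ \Longrightarrow\ \det\nabla w_{p(e)}\ge\tfrac12.\tag{4.3}$$

The function $\chi_0$ is neither a.e. $0$ nor a.e. $1$. Let $\Sigma\ne\emptyset$ be the support of the measure $\chi_0(y)\,dy$. By (4.2) and continuity, $u(\cdot,y)$ is constant for each $y\in\Sigma$. Since $u$ is Lipschitz, it is bounded on every horizontal strip of finite width.

*Step 2: averaging in $x$.* Take a smooth compactly supported $\theta\ge0$ with integral $1$. Put $\theta_k(x):=\theta(x/k)/k$ and
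$$R_{j,k}(y):=\frac12\int\theta_k(x)\,\omega(\partial_xu_j,u_j)\,dx.$$
The identity $\partial_y\,\omega(\partial_xu_j,u_j)-\partial_x\,\omega(\partial_yu_j,u_j)=2J(\nabla u_j)$ holds in distributions. It gives
$$R_{j,k}'=\int\theta_k\,J(\nabla u_j)\,dx-\frac12\int\theta_k'\,\omega(\partial_yu_j,u_j)\,dx.$$
The last term is $O(1/k)$, locally uniformly in $y$. So the continuous representatives of the $R_{j,k}$ are locally equi-Lipschitz and locally equibounded. A subsequence converges locally uniformly to a function $R:\mathbb R\to\mathbb R^{20}$. By (4.2) and convexity, $R=0$ on $\Sigma$, and for a.e. $y$,
$$R'(y)\in\sum_e\chi_e(y)V_e,\qquad\chi_e(y)R_j(y)=0\ \ (j\notin e).\tag{4.4}$$

Let $\sigma_\nu$ be the mass of $R^\nu$ and $\sigma:=\sum_\nu\sigma_\nu$. Then $\sigma'=\chi_0-1$. So $\sigma$ is nonincreasing, nonconstant and zero on $\Sigma$. Replacing $u(x,y)$ by $-u(-x,-y)$ and $R(y)$ by $-R(-y)$ preserves all these relations. We may thus assume that $\sigma$ is positive somewhere. Then $\Sigma$ is bounded below, and we translate so that $\min\Sigma=0$. It follows that
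$$\sum_e\chi_e=1\ \text{ a.e. on }(-\infty,0),\qquad\sigma(y)=-y\ \text{ for }y\le0.$$

*Step 3: one arc acts at a time.* For $y<0$, let $S(y)\ne\emptyset$ be the set of nodes with $R^\nu(y)\ne0$. By (4.4), for a.e. $y$ this set is contained in the endpoints of every arc with $\chi_e(y)>0$. By continuity, it has at most two elements for every $y<0$.

The set of $y$ with $S(y)=\{\nu\}$ is null. Indeed, a.e. on this set, only arcs incident to $\nu$ have positive weight, and $\sigma_{\nu'}'=0$ for all $\nu'\ne\nu$. If $e$ is the arc joining $\nu$ and $\nu'$, then $\sigma_{\nu'}'$ equals $\chi_e$ or $-2\chi_e$ there. All weights would therefore vanish.

Let $I_e$ be the set of $y<0$ for which $S(y)$ consists of both endpoints of $e$. These sets are open and disjoint, and they cover almost all of $(-\infty,0)$. Almost everywhere on $I_e$, we have $\chi_e=1$ and $R'\in V_e$.

No $I_e$ equals $(-\infty,0)$. Otherwise, by (4.3), $\det\nabla w_{p(e)}\ge\frac12$ a.e. in the lower half-plane, while $w_{p(e)}$ is constant on its boundary. Extend it by this constant to the upper half-plane. The extension $w$ is Lipschitz and satisfies $\|\nabla w\|^2\le C\det\nabla w$ a.e. for some $C$; that is, it is quasiregular. A nonconstant quasiregular mapping of the plane is open [2, Chapter 5], which is a contradiction.

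*Step 4: reading off the orbit.* By Step 3, some $I_e$ has a bounded component. Let $(a,b)$ be any such component, with $e$ going from $\nu$ to $\nu'$. At each endpoint, one of $R^\nu,R^{\nu'}$ vanishes. The same block cannot vanish at both endpoints, because $\sigma_\nu'=-2$ and $\sigma_{\nu'}'=1$ on $(a,b)$.

If $R^\nu(a)=0$ and $R^{\nu'}(b)=0$, then $\sigma(a)=a-b<0$, which is impossible. Hence $R^{\nu'}(a)=0$ and $R^\nu(b)=0$. Integrating $R'\in V_e$ gives
$$R^\nu(a)=2(b-a)(1,\xi),\qquad R^{\nu'}(b)=(b-a)(1,\xi'),\qquad(\xi,\xi')\in\Pi_e.$$
Since $\sigma(a)=-a$, we get $b=a/2$.

Consequently, each compact subset of $(-\infty,0)$ meets only finitely many components. As the components cover almost everything, the right endpoint of each bounded component is the left endpoint of another. At this point only one block of $R$ is nonzero. So the next arc starts at $\nu'$, and its initial vector is $\xi'$. Continuing in this way gives an infinite walk satisfying (4.1). □

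**Theorem 4.5 (undecidability of the realization problem)** *Fix $m\ge191$ and $n\ge2$. No algorithm decides whether a given nonempty finite subset of $\mathbb Z^{m\times n}$ is a Bouligand Jacobian.*

*Proof* Multiplication by a positive number does not affect whether a set is a Bouligand Jacobian. Such an algorithm would therefore handle rational matrices too. Given $\Pi_1,\Pi_2$, apply it to the finitely many subsets of $K_*$ that contain $0$ and a nonzero matrix. By Lemmas 4.3 and 4.4, it accepts at least one of them exactly when an orbit exists. This contradicts Lemma 4.1. □

*Remark 4.6* For $m=n\ge191$, the problem remains undecidable for locally strongly monotone mappings. Indeed, $K$ is a Bouligand Jacobian if and only if $K+c\mathbb I$ is one, where $\mathbb I$ is the identity matrix. For an integer $c>\max_{A\in K}\|A\|$, every mapping realizing $K+c\mathbb I$ is strongly monotone near the origin.

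## 5 Conclusion

A nonempty compact set of $2\times2$ matrices is a Bouligand Jacobian exactly when its polyconvex hull is connected. This rules out the set proposed in [16]. A connected version of that set shows that the two kinds of positive definiteness differ even for maximally monotone operators on $\mathbb R^2$. For $m\ge191$ and $n\ge2$, no algorithm recognizes Bouligand Jacobians, even among finite sets of integer matrices.

We have not tried to minimize the number $191$, and our results leave the intermediate sizes open, starting with $3\times2$ and $2\times3$. We also do not know which set-valued mappings occur as limiting coderivatives of planar Lipschitz mappings.
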